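# On the Limits of Two Variance Estimators for Single-Index Models with Low-Discrepancy Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kulasekera and Lin (2006) proposed an MSE-type and a U-statistic type estimator of the error variance in a single-index model. They stated that both are root-$n$ consistent, in every dimension $p$, for fixed designs of low discrepancy. We show that this fails for the second estimator when $p\ge4$, and for the first, with bandwidth $n^{-1/5}$, when $p\ge5$.

For the U-statistic estimator with bandwidth $n^{-a}$, $0<a<1$, a Lipschitz link and four error moments, we determine the worst-case rate over low-discrepancy designs in the cube, up to a factor $\log n$. The best attainable exponent is $1/2$ for $p\le4$, $2(p+1)/(5p)$ for $5\le p\le9$, and $4/9$ for $p\ge9$. For $p\ge5$, a linear link and normal errors, one design enforces this limit simultaneously for all directions and all bandwidths in $[(\log n)^4/n,1]$. When $a>1/4+1/p$, one design rules out root-$n$ consistency for every index vector and every Lipschitz link.

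For sub-Gaussian errors, the MSE-type estimator has worst-case error of exact order $n^{-2a}$ when $1/p\le a<1/4$. An undersmoothed, unweighted version is asymptotically normal for every design.

## 1 Introduction

Consider the single-index model (SIM)

$$Y_i=g(\theta'x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the link $g$ and the unit vector $\theta\in\mathbb R^p$ are unknown, and the errors have mean zero and variance $\sigma^2$. The design points $x_i$ are fixed in $Q=[0,1]^p$. Their uniformity is usually measured by the discrepancy

$$D_n=\sup_R\Big|\frac1n\#\{i:x_i\in R\}-\operatorname{vol}(R)\Big|,$$

where $R$ ranges over the axis-parallel boxes in $Q$. The classical low-discrepancy sequences satisfy $D_n=O((\log n)^p/n)$ (Niederreiter 1992). A random sample has $D_n$ of order $n^{-1/2}$.

Variance estimators in nonparametric regression are mostly built from residuals (Hall and Marron 1990) or from differences (Hall, Kay and Titterington 1990, Müller, Schick and Wefelmeyer 2003). Difference estimators deteriorate in high dimension (Munk, Bissantz, Wagner and Freitag 2005). For a univariate random design, Shen, Gao, Witten and Han (2020) proved that a kernel-weighted average of squared differences is rate optimal. Recent multivariate results of Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) also concern random designs.

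Kulasekera and Lin (2006), hereafter KL, adapted both kinds of estimator to the SIM by minimizing over the direction. They gave the proofs of asymptotic normality for random designs, and stated the same theorems for low-discrepancy designs in any dimension. We ask how much of the fixed-design statement can hold.

A kernel window in a SIM is a slab, and discrepancy controls only boxes. Pillichshammer and Sonnleitner (2020) showed that lattice point sets have discrepancy at least of order $n^{-1/p}$ with respect to convex sets, because they lie on few parallel hyperplanes. This alone does not make a variance estimator slow, since ties in $\theta'x$ cancel the mean exactly. The damage comes from *unevenly distributed* ties. We construct low-discrepancy designs in which a vanishing fraction of the sample supplies a fixed fraction of all matched pairs. A small bandwidth then inflates the variance of the U-statistic estimator, and a large one inflates its bias. For $p\ge5$ no bandwidth avoids both, and we find the exact exponent at which they balance.

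Our lower bounds concern these two estimators. The parameter $\sigma^2$ itself remains root-$n$ estimable, as Theorem 2.1(iii) shows. The random-design results of KL are not in question.

Section 2 states the results, Section 3 describes the designs, and Section 4 contains the proofs.

## 2 Worst-Case Rates

We use the following assumptions.

**(A1)** The dimension $p\ge2$ is fixed and $g$ is Lipschitz.

**(A2)** The errors are i.i.d. with mean zero, variance $\sigma^2$ and $0<\operatorname{Var}(\epsilon^2)<\infty$.

**(A3)** The functions $K$ and $L$ are even, Lipschitz, non-increasing in $|t|$, and zero outside $(-1,1)$. Also $K(0)>0$, and $L>0$ on $(-1,1)$.

**(A4)** $D_n=O((\log n)^p/n)$.

Assumptions (A1)–(A3) hold throughout. A *design* means a point set for each large $n$. We call a unit vector *oblique* if none of its coordinates is zero. Infima over $\alpha$ are taken over the unit sphere. Positive constants $c,C$ may change from line to line and never depend on $n$, $\alpha$ or $h$.

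### 2.1 MSE-type Estimator

Let

$$S_{ij}=\frac{K(\alpha'(x_i-x_j)/h)}{\sum_{k=1}^nK(\alpha'(x_i-x_k)/h)},\qquad 
\hat d(\alpha)=\sum_{i=1}^nl_i\Big(Y_i-\sum_{j=1}^nS_{ij}Y_j\Big)^2,$$

and put $\hat\sigma^2=\inf_\alpha\hat d(\alpha)$. The weights $l_i$ sum to one. They are either *equal*, or *trimmed* as in KL. In the latter case $l_i$ is proportional to $L\big((\alpha'x_i-c_\alpha)/(q_0w_\alpha)\big)$, where $c_\alpha$ and $w_\alpha$ are the center and half-width of $\alpha'Q$, and $q_0\in(0,1)$ is fixed.

**Theorem 2.1.** *Let the errors be sub-Gaussian and let $h=n^{-a}$.*

(i) *If $0<a<1/4$ and (A4) holds, then $\hat\sigma^2-\sigma^2=O_p(n^{-2a})$.*

(ii) *If $1/p\le a<1/4$, $\theta$ is oblique and $g(t)=t$, there is a design satisfying (A4) for which*
$$P(\hat\sigma^2\ge\sigma^2+cn^{-2a})\to1 .$$

(iii) *If $1/4<a<1/2$ and the weights are equal, then for every design in $Q$,*
$$\sqrt n(\hat\sigma^2-\sigma^2)\xrightarrow{\mathcal D}N\big(0,\operatorname{Var}(\epsilon^2)\big).$$

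*Proof.* See Section 4.3. □

**Remark 2.2.** Theorem 2.3 and Corollary 2.4 of KL take $1/8<a\le1/5$. By part (ii), their fixed-design versions fail at $a=1/5$ for all $p\ge5$, and at every permitted $a$ for all $p\ge8$. Part (iii) shows that a smaller bandwidth repairs the estimator.

### 2.2 U-Statistic Type Estimator

Let

$$b_h(\alpha)=\frac{\sum_{i\ne j}(Y_i-Y_j)^2K(\alpha'(x_i-x_j)/h)}{2\sum_{i\ne j}K(\alpha'(x_i-x_j)/h)},\qquad \tilde\sigma^2=\inf_\alpha b_h(\alpha).$$

For $0<a<1$ define

$$\rho(a,p)=\frac12-\frac12\min\Big\{\Big(a-\frac1p\Big)_+,\ \frac a2\Big\},\qquad \gamma(a,p)=\min\{2a,\rho(a,p)\}.$$

**Theorem 2.3.** *Let $h=n^{-a}$ with $0<a<1$.*

(i) *Under (A4), $\tilde\sigma^2-\sigma^2=O_p(n^{-\gamma(a,p)}\log n)$.*

(ii) *If $\theta$ is oblique and $g(t)=t$, there is a design satisfying (A4) for which*
$$\liminf_{n\to\infty}P\big(|\tilde\sigma^2-\sigma^2|\ge cn^{-\gamma(a,p)}\big)>0 .$$

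*Proof.* See Section 4.4. □

Theorem 2.6 and Corollary 2.7 of KL take $1/4<a<1/3$. In that range $\gamma(a,p)=1/2$ if and only if $p\le3$. Their fixed-design versions therefore fail for every $p\ge4$ and every permitted $a$.

Since $2a$ increases and $\rho(a,p)$ does not, solving $2a=\rho(a,p)$ gives

$$\gamma_p:=\max_a\gamma(a,p)=\begin{cases}1/2,&p\le4,\\[2pt] 2(p+1)/(5p),&5\le p\le9,\\[2pt] 4/9,&p\ge9.\end{cases} \tag{2.1}$$

The maximum is attained at $a=\gamma_p/2$. Table 1 lists some values.

Table 1: Worst-case exponents of the U-statistic estimator.

| $p$ | 2, 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|
| $a=3/10$ | 1/2 | 19/40 | 9/20 | 13/30 | 17/40 | 17/40 | 17/40 |
| best $a$ | 1/2 | 1/2 | 12/25 | 7/15 | 16/35 | 9/20 | 4/9 |

One might hope to beat (2.1) by cross-validating $h$, or by plugging in a better estimator of $\theta$. The next theorem excludes this.

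**Theorem 2.4.** *Let $p\ge5$, let $\theta$ be oblique, let $g(t)=t$, and let the errors be normal. There is a design satisfying (A4) for which*

$$\liminf_{n\to\infty}P\Big(b_h(\alpha)\ge\sigma^2+cn^{-\gamma_p}\ \text{ for all unit }\alpha\text{ and all }h\in\big[(\log n)^4/n,\,1\big]\Big)>0 .$$

*Proof.* See Section 4.5. □

Thus no choice of direction, and of bandwidth in this range, improves on $n^{-\gamma_p}$, even if the choice uses the data, $\theta$ and $\sigma^2$.

The designs used so far depend on $\theta$. In higher dimensions a single design suffices for all models.

**Theorem 2.5.** *Let $h=n^{-a}$ with $1/4+1/p<a<1$, and put $\eta=\min\{a-1/4-1/p,\ 1/p\}$. There is a design satisfying (A4) such that, for every unit vector $\theta$ and every Lipschitz $g$,*

$$\liminf_{n\to\infty}P\big(\tilde\sigma^2\le\sigma^2-n^{-(1-\eta)/2}\big)>0 .$$

*Proof.* See Section 4.4. □

All of these designs have $D_n=O((\log n)^{p-1/2}/n)$. Some authors reserve the term "low-discrepancy point set" for the order $(\log n)^{p-1}/n$. We do not obtain the sharp exponents, or Theorem 2.1(ii), under that convention. The U-statistic estimator still fails to be root-$n$ consistent from $p=4$ on.

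**Proposition 2.6.** *Let $\theta$ be oblique and let $h=n^{-a}$ with $\max(1/4,1/p)<a<1$. Along a sequence of sample sizes there are designs with $D_n=O((\log n)^{p-1}/n)$ for which*

$$\liminf P\big(\tilde\sigma^2\le\sigma^2-n^{-p(2-a)/(4p-2)}\big)>0 .$$

*Here $p(2-a)/(4p-2)<1/2$.*

*Proof.* See Section 4.4. □

## 3 The Designs

Fix an oblique vector $e$. Let $x_c$ be the center of $Q$ and $t_0=e'x_c$. For $A\subset Q$, let $f_A(t)$ be the $(p-1)$-dimensional volume of $A\cap\{e'x=t\}$. A measure $\nu$ on the line defines a probability measure on $Q$ by

$$\mu(A)=\int f_A\,d\nu\Big/\int f_Q\,d\nu . \tag{3.1}$$

Each design below is the discretization of such a $\mu$ given by Lemma 4.2.

To *collapse* an interval means to replace Lebesgue measure on it by its $p$-point Gauss–Legendre rule. This rule has distinct interior nodes and positive weights, and it is exact for polynomials of degree below $2p$. Through (3.1), each node becomes a hyperplane section of $Q$ carrying a constant surface density. We write $\Omega$ for the union of these sections.

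**Example 3.1 (Uniform and rippled designs).** For the *uniform* design, $\nu$ is Lebesgue measure. For the *rippled* design, $\nu$ has density $1+\frac12\cos(t/h)$, where $h=n^{-a}$ and $a\ge1/p$. In both cases $\Omega$ is empty.

**Example 3.2 (Comb design).** Given $a\in(1/p,1)$, let

$$\Delta=\min(n^{-1/p},n^{-a/2}),\qquad q=\Delta\lceil n^{-a}/\Delta^2\rceil,\qquad h_*=q\Delta .$$

Divide $[t_0,t_0+q)$ into intervals of length $\Delta$ and collapse them. Let $\nu$ be the average of the resulting measure and Lebesgue measure. Then $q$ tends to zero as a power of $n$, and

$$h_*\asymp n^{-a},\qquad (nq)^{-1/2}\asymp n^{-\rho(a,p)}. \tag{3.2}$$

Off $\Omega$, the measure $\mu$ has density between $c$ and $C$. The hyperplanes are at least $c\Delta$ apart, each has surface density of order $\Delta$, and $\mu(\Omega)\asymp q$.

**Example 3.3 (Double comb design).** Given $0<\eta\le1/p$, let $\Delta=n^{-1/p}$ and $q=\Delta\lceil n^{-\eta}/\Delta\rceil\asymp n^{-\eta}$. Divide $[t_0,t_0+q)$ into intervals of length $\Delta$, divide the rest of the line into intervals of length $q\Delta$, and collapse all of them. We call the two kinds of hyperplane *coarse* and *fine*.

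**Remark 3.4.** The argument of KL needs the window around $x_i$ to have kernel mass close to a constant multiple of $nhf_Q(\theta'x_i)$ (their Lemma 4.9(i)). In Example 3.2 with $\theta=e$ and $h=n^{-a}$, this mass is of order $n\Delta\gg nh$ for $x_i\in\Omega$. Boxes do not detect the concentration, because their section volumes are splines with boundedly many knots.

## 4 Proofs

Section 4.1 gives general tools and Section 4.2 counts points and pairs. The two estimators are analyzed in Sections 4.3–4.5.

Throughout, $n$ is large, $m_i=g(\theta'x_i)$, $Q_0=[1/4,3/4]^p$, and $\#(A)$ is the number of design points in $A$. Fix $\kappa\in(0,1)$ with $K\ge K(0)/2$ on $[-\kappa,\kappa]$. Given $\alpha$ and $h\le1$, divide the line into *bins* of length $\kappa h$, and let $n_l$ be the number of values $\alpha'x_i$ in bin $l$. At most $C/h$ bins are occupied.

Both statistics are even in $\alpha$. For the designs of Section 3 we may therefore assume that the angle $\varphi$ between $\alpha$ and $e$ is at most $\pi/2$. Put

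$$H=h+\sin\varphi .$$

Note that $\|\alpha-e\|\le\sqrt2\sin\varphi$.

### 4.1 General Tools

**Lemma 4.1 (Banaszczyk 2012).** *Let $v_1,\dots,v_k\in\mathbb R^d$ have norm at most $1/5$. Let $\mathcal K$ be a symmetric convex body of standard Gaussian measure at least $1-1/(2k)$. Then there are signs $s_i$ with $\sum_{i\le j}s_iv_i\in\mathcal K$ for all $j\le k$.*

The bound for boxes in the next lemma is due to Nikolov (2017) and Aistleitner, Bilyk and Nikolov (2018). We need the same points also to behave like a random sample on slabs. For this we append identity coordinates, a device also used by Bansal and Jiang (2025).

**Lemma 4.2.** *Let $\mu$ be a probability measure on $Q$ and let $\Omega\subset Q$ be a Borel set. Let $\mathcal A$ consist of the intersections of $Q$, $\Omega$ or $Q\setminus\Omega$ with at most $2p+2$ half-spaces. There are $n$ points, in any prescribed set of full $\mu$-measure, such that*

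$$|\#(R)-n\mu(R)|\le C(\log n)^{p-1/2}$$

*for all axis-parallel boxes $R$, and*

$$|\#(A)-n\mu(A)|\le C\sqrt{n\mu(A)\log n}+C\log n\qquad\text{for all }A\in\mathcal A. \tag{4.1}$$

*The constant depends only on $p$.*

*Proof.* We first show how to halve a set $P$ of even size $N$. Number its points in the order of their last coordinate, and replace the other coordinates by ranks, breaking ties arbitrarily. Let $\ell=\lceil\log_2N\rceil+1$. Let $a_i$ be the incidence vector of point $i$ with respect to the products of dyadic rank intervals in the first $p-1$ coordinates, so that $\|a_i\|^2=\ell^{p-1}$. With $\delta_i$ the $i$th unit vector of $\mathbb R^N$, put

$$z_i=(\ell^{-(p-1)/2}a_i,\ \delta_i),\qquad v_k=(z_{2k-1}-z_{2k})/15,\quad k\le N/2 .$$

Let $\mathcal Z$ contain the following vectors:

- for each product of $p-1$ initial rank intervals, the vector $(\zeta,0)$, where $\zeta$ indicates at most $\ell^{p-1}$ dyadic products that partition it;
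- the vectors $(0,1_{P\cap A})$ for $A\in\mathcal A$;
- all coordinate vectors.

The class $\mathcal A$ has bounded VC dimension, so $|\mathcal Z|\le N^C$. Hence, for large $C$, the body

$$\{y:\ |z'y|\le C\sqrt{\log N}\,\|z\|\text{ for all }z\in\mathcal Z\}$$

has Gaussian measure at least $1-1/N$. Apply Lemma 4.1 and keep one point of each pair, according to its sign.

By the bound on the partial sums, the numbers of kept and discarded points in a box anchored at the origin differ by at most $C\ell^{p-1}\sqrt{\log N}+1$. Inclusion–exclusion extends this to all boxes. By the bound on the full sum, the two numbers in $A$ differ by at most $C\sqrt{|P\cap A|\log N}$.

Now choose $J$ with $n^3\le2^Jn<2n^3$. By the VC inequality, some sample of size $2^Jn$ from $\mu$ has empirical measure $\mu_J$ within $C/n$ of $\mu$ on $\mathcal A$, a class which includes the boxes. Halve it $J$ times, and let $\mu_j$ be the empirical measure at size $2^jn$. The errors on boxes form a geometric series with sum $O((\log n)^{p-1/2}/n)$.

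For $A\in\mathcal A$ put $M=\max_j\mu_j(A)$. Summing the halving errors gives $|\mu_j(A)-\mu_J(A)|\le C\sqrt{M\log n/n}$ for all $j$. Therefore $M\le C(\mu(A)+\log n/n)$, and (4.1) follows. □

In particular, $\#(A)\le C(n\mu(A)+\log n)$, and $\#(A)\ge n\mu(A)/2$ whenever $n\mu(A)\ge C\log n$.

**Lemma 4.3.** *Let the errors be sub-Gaussian. Let the entries of a matrix $A(\tau)$ and a vector $v(\tau)$ be $n^C$-Lipschitz in a parameter $\tau$, which ranges over a subset of a fixed bounded set in a Euclidean space. With probability tending to one, for all $\tau$,*

$$|\epsilon'A\epsilon-\sigma^2\operatorname{tr}A|\le C\|A\|_F\log n+n^{-1},\qquad |v'\epsilon|\le C\|v\|\log n+n^{-1}.$$

*Proof.* For fixed $\tau$ and $t\ge1$, the Hanson–Wright inequality (Rudelson and Vershynin 2013) gives

$$P\big(|\epsilon'A\epsilon-\sigma^2\operatorname{tr}A|>t\|A\|_F\big)\le2e^{-ct}.$$

Also $P(|v'\epsilon|>t\|v\|)\le2e^{-ct}$. Take a union bound over a net of mesh $n^{-C'}$ with $C'$ large. Extend to all $\tau$ on the event $\|\epsilon\|\le n$. □

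### 4.2 Counting Points and Pairs

**Lemma 4.4.** *In Examples 3.1–3.3, $D_n=O((\log n)^{p-1/2}/n)$.*

*Proof.* By Lemma 4.2 and (3.1), it suffices to show that $\int f_R\,d\nu=\operatorname{vol}(R)+O(1/n)$ uniformly over boxes. For the rippled design,

$$\Big|\int_R\cos(e'x/h)\,dx\Big|\le\prod_{j=1}^p\frac{2h}{|e_j|}\le \frac Cn .$$

For the comb designs we use the formula for the density of a sum of independent uniform variables:

$$f_R(t)=\frac1{(p-1)!\prod_j|e_j|}\sum_{v}\pm(t-e'v)_+^{p-1},$$

where $v$ runs over the $2^p$ vertices of $R$. On a collapsed interval that does not contain $e'v$, the corresponding term is a polynomial and is integrated exactly. On the interval containing $e'v$, the error is at most $C\Delta^p$. The total error is at most $C\Delta^p\le C/n$, however many intervals are collapsed. □

For $i\ne j$ write $K_{ij}=K(\alpha'(x_i-x_j)/h)$, and set $K_{ii}=0$. Define

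$$T=\sum_{i,j}K_{ij},\qquad w_{ij}=\frac{K_{ij}}T,\qquad w_i=\sum_jw_{ij},$$

$$V=\sum_iw_i^2,\qquad \beta=\frac12\sum_{i,j}w_{ij}(m_i-m_j)^2 .$$

Since $\sum_iw_i=1$, we have $1/n\le V\le\max_iw_i$.

**Lemma 4.5.** *For any design, let $h\le1$ and $nh\to\infty$, and put*

$$v_n=n^{-1}\min\{1+D_n^{1/p}/h,\ h^{-1/2}\}.$$

*Uniformly in $\alpha$, we have $T\ge cn^2h$, $\max_ln_l/T\le Cv_n$ and $\max_iw_i\le Cv_n$.*

*Proof.* By Cauchy–Schwarz, $\sum_ln_l^2\ge cn^2h\ge2n$. Hence

$$T\ge c\sum_ln_l(n_l-1)\ge c\sum_ln_l^2\ge cn^2h .$$

This gives $\max_ln_l/T\le C(\sum_ln_l^2)^{-1/2}\le C/(n\sqrt h)$.

Next let $\ell=\max(h,D_n^{1/p})$. The part of $Q$ projecting into one bin is covered by $C\ell^{1-p}$ cubes of side $\ell$. Each cube holds at most $n(\ell^p+D_n)\le2n\ell^p$ points. So $n_l\le Cn\ell$ and $\max_ln_l/T\le C\ell/(nh)$.

Finally, a kernel window meets boundedly many bins, so $w_i\le C\max_ln_l/T$. □

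Put $K_i^\Omega=\sum_{j:x_j\in\Omega}K_{ij}$ and $T_\Omega=\sum_{i:x_i\in\Omega}K_i^\Omega$.

**Lemma 4.6.** *For the comb design, the following hold uniformly in $\alpha$ and $(\log n)^4/n\le h\le1$.*

(i) *A slab $\{|\alpha'y-t|\le h\}$ has $\mu$-measure at most $Ch$ off $\Omega$, and at most $Ch(1+\Delta/H)$ on $\Omega$. The corresponding numbers of design points are at most $Cnh$ and $Cnh(1+\Delta/H)$.*

(ii) *If $H\le\Delta$, then $T_\Omega\ge cn^2h\,h_*/H$.*

(iii) *$T\asymp n^2h(1+h_*/H)$ and $\max_iw_i\le C/(nq)$.*

(iv) *If $m_i=e'x_i$, then $\beta\ge cH^2/(1+h_*/H)$.*

*For the uniform design with $m_i=e'x_i$, we have $\beta\ge cH^2$ in the same range.*

*Proof.* (i) The slab cuts an area of at most $C\min(1,h/\sin\varphi)\le Ch/H$ from each hyperplane section. On the part of the slab in $Q$, the value $e'y$ varies by at most $CH$. So the slab meets at most $C(1+H/\Delta)$ sections, each of surface density at most $C\Delta$. The bound off $\Omega$ is clear, and (4.1) gives the counts.

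(ii) We have $\mu(\Omega\cap Q_0)\ge cq$, so this set holds at least $cnq$ design points. For each such $x_i$, the slab $\{|\alpha'(y-x_i)|\le\kappa h\}$ cuts an area of at least $ch/H$ from the section through $x_i$. That piece has measure at least $c\Delta h/H\ge ch$. By (4.1), $K_i^\Omega\ge cn\Delta h/H$. Sum over $i$ and use $h_*=q\Delta$.

(iii) By (i), pairs with a member off $\Omega$ contribute at most $Cn^2h$ to $T$, and $T_\Omega\le Cnq\cdot nh(1+\Delta/H)$. This is the upper bound. The lower bound follows from Lemma 4.5 when $H\ge h_*$, and from (ii) when $H\le h_*$. Consequently

$$w_i\le\frac{C(1+\Delta/H)}{n(1+q\Delta/H)}\le\frac C{nq}.$$

(iv) Write $e=\alpha\cos\varphi+u\sin\varphi$ with $u$ a unit vector orthogonal to $\alpha$, and extend $\alpha,u$ to an orthonormal basis. For $x_i\in Q_0$, consider the points $y$ for which the coordinates of $y-x_i$ in this basis lie in

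$$[c_1h,2c_1h]\times[c_1,2c_1]\times[0,c_1]^{p-2}.$$

For small $c_1$ this rotated box lies in $Q$, and by (4.1) it contains at least $cnh$ design points $x_j$. Each has $K_{ij}\ge K(0)/2$ and

$$m_j-m_i\ge c_1(h\cos\varphi+\sin\varphi)\ge c_1H/2 .$$

Since $\#(Q_0)\ge cn$, we obtain $T\beta\ge cn^2hH^2$. Now use (iii). For the uniform design the same argument applies, with $T\le Cn^2h$. □

### 4.3 Analysis of $\hat d(\alpha)$

Let $S=(S_{ij})$, $\Lambda=\operatorname{diag}(l_i)$, $z=(I-S)m$ and $B(\alpha)=z'\Lambda z$. Under (A4), trimmed weights satisfy $l_i\le C/n$ for all $i$, and $l_i\ge c/n$ when $|\alpha'(x_i-x_c)|\le q_0/4$. Equal weights satisfy both bounds for any design.

**Lemma 4.7.** *Let the errors be sub-Gaussian and let $h=n^{-a}$ with $0<a<1$. Suppose that (A4) holds or that the weights are equal. With probability tending to one, for all $\alpha$,*

$$|\hat d(\alpha)-\epsilon'\Lambda\epsilon-B(\alpha)|\le\tfrac12B(\alpha)+\frac C{nh},\qquad |\epsilon'\Lambda\epsilon-\sigma^2|\le\frac{C\log n}{\sqrt n}.$$

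*Proof.* If $\alpha'x_i$ is in bin $l$, then $S_{ij}\le S_{ii}\le2/n_l$. Hence $\|S\|_F^2\le\operatorname{tr}S\le C/h$. A window meets boundedly many bins, so the column sums of $S$ are bounded, as in the condition of Stone (1977). The row sums equal one, so the operator norm satisfies $\|S\|\le C$.

With $A=S'\Lambda S-2\Lambda S$,

$$\hat d(\alpha)=\epsilon'\Lambda\epsilon+B(\alpha)+2z'\Lambda(I-S)\epsilon+\epsilon'A\epsilon .$$

The bounds above give

$$|\operatorname{tr}A|\le\frac C{nh},\qquad\|A\|_F\le\frac C{n\sqrt h},\qquad\|(I-S)'\Lambda z\|^2\le\frac{CB(\alpha)}n .$$

Also $\operatorname{tr}\Lambda=1$ and $\|\Lambda\|_F\le C/\sqrt n$. Apply Lemma 4.3, together with $C\log n\sqrt{B/n}\le B/2+C'(\log n)^2/n$. □

**Lemma 4.8.** *For the rippled design with $1/p\le a<1/4$ and $m_i=e'x_i$, we have $\inf_\alpha B(\alpha)\ge ch^2$.*

*Proof.* By (4.1), a slab of width $O(h)$ contains $O(nh)$ points. Let $c_0\in(0,1)$ be a small constant.

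*Case 1: $\sin\varphi\le c_0h$.* Put $N_i(\alpha)=\sum_jK_{ij}(m_j-m_i)$, so that $|z_i|\ge c|N_i(\alpha)|/(nh)$. By (4.1), the empirical distribution function of the $m_j$ is within $O(\sqrt{\log n/n})=o(h)$ of the distribution function of $e'x$ under $\mu$. The function $tK(t)$ is odd and of bounded variation, and $f_Q$ is Lipschitz. Hence, uniformly in $i$,

$$\begin{aligned}
\frac{N_i(e)}{nh^2}&=\int tK(t)f_Q(m_i+ht)\Big(1+\tfrac12\cos\big(\tfrac{m_i}h+t\big)\Big)dt+o(1)\\
&=-\tfrac12f_Q(m_i)\sin\big(\tfrac{m_i}h\big)\int tK(t)\sin t\,dt+o(1).
\end{aligned}$$

The last integral is positive. Since $K$ is Lipschitz, $|N_i(\alpha)-N_i(e)|\le Cc_0nh^2$.

The set where $|e'x-t_0|\le q_0/8$ and $|\sin(e'x/h)|\ge1/2$ contains of order $1/h$ disjoint slabs, each of measure at least $ch$. So it holds at least $cn$ design points. For small $c_0$, each of them has $|z_i|\ge ch$ and $l_i\ge c/n$. Thus $B(\alpha)\ge ch^2$.

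*Case 2: $\sin\varphi>c_0h$.* Now $H\le C\sin\varphi$. We have $(Sm)_i=\psi(\alpha'x_i)$, where

$$\psi(t)=\frac{\sum_jK((\alpha'x_j-t)/h)\,m_j}{\sum_jK((\alpha'x_j-t)/h)}.$$

For $|t-\alpha'x_c|\le1/4$, the denominator is at least $cnh$. The window holds at most $Cnh$ points, and their means differ by at most $CH$. Hence $\psi$ is Lipschitz on this range, with constant $CH/h$.

Use the basis $\alpha,u,\dots$ from the proof of Lemma 4.6(iv), with origin $x_c$. Fix a small $c_1$. Take of order $1/h$ disjoint intervals $I\subset[-c_1,c_1]$ of length $c_2h$, and form the boxes

$$R_I^\pm=I\times\big(\pm[c_1,2c_1]\big)\times[0,c_1]^{p-2}.$$

For $x_i\in R_I^+$ and $x_j\in R_I^-$,

$$z_i-z_j\ge2c_1\sin\varphi-c_2h-Cc_2H\ge c_1\sin\varphi,$$

provided $c_2$ is small. So in at least one of the two boxes, every design point has $|z_i|\ge\frac12c_1\sin\varphi$. Each box holds at least $cnh$ points, all of weight at least $c/n$. Summing over $I$ gives $B(\alpha)\ge c\sin^2\varphi\ge ch^2$. □

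*Proof of Theorem 2.1.* By (A1), $B(\theta)\le Ch^2$. Lemma 4.7 then gives (i), because $n^{-1/2}\log n+(nh)^{-1}=o(h^2)$ for $a<1/4$. Lemmas 4.4, 4.7 and 4.8, with $e=\theta$, give (ii). For equal weights, Lemma 4.7 gives

$$\hat\sigma^2=\frac1n\sum_i\epsilon_i^2+O_p\Big(h^2+\frac1{nh}\Big).$$

The remainder is $o_p(n^{-1/2})$ for $1/4<a<1/2$, which proves (iii). □

### 4.4 Analysis of $b_h(\alpha)$

With $\xi_i=\epsilon_i^2-\sigma^2$,

$$b_h(\alpha)-\sigma^2=\beta+\sum_iw_i\xi_i-\sum_{i,j}w_{ij}\epsilon_i\epsilon_j+2\sum_i\epsilon_i\sum_jw_{ij}(m_i-m_j). \tag{4.2}$$

**Lemma 4.9.** *Under the conditions of Lemma 4.5, with probability tending to one,*

$$b_h(\alpha)\ge\sigma^2+\beta-C\sqrt{v_n\log n}\qquad\text{for all }\alpha .$$

*Proof.* We use the coloring argument of Janson (2004). Join $i$ and $j$ when $K_{ij}>0$. This graph has degree at most $C\max_ln_l$, so its edges split into $\chi\le C\max_ln_l$ matchings.

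The variables $U_{ij}=(Y_i-Y_j)^2/2$ are nonnegative, have bounded second moments, and are independent within a matching. For $U\ge0$ and $\lambda>0$,

$$Ee^{-\lambda(U-EU)}\le e^{\lambda^2EU^2/2}.$$

Hölder's inequality across the matchings and Lemma 4.5 give

$$\log Ee^{-\lambda(b_h(\alpha)-Eb_h(\alpha))}\le C\lambda^2\chi\sum_{i,j}w_{ij}^2\le C\lambda^2\chi/T\le C\lambda^2v_n .$$

Since $Eb_h(\alpha)=\sigma^2+\beta$, a union bound proves the claim on any net of polynomial size. The weights are $n^C$-Lipschitz in $\alpha$ and $\max_iY_i^2=O_p(n)$, so a sufficiently fine net covers all $\alpha$. □

**Lemma 4.10.** *Let $h\le1$ and $nh\to\infty$. Suppose that, along a sequence of directions $\alpha_n$, we have $|m_i-m_j|\le\delta_n\to0$ whenever $K_{ij}>0$. Then*

$$V^{-1/2}\big(b_h(\alpha_n)-\sigma^2-\beta\big)\xrightarrow{\mathcal D}N\big(0,\operatorname{Var}(\epsilon^2)\big).$$

*If also $V\ge cs_n^2$ and $\delta_n^2\le Cs_n$ for some $s_n>0$, then $\liminf P(\tilde\sigma^2\le\sigma^2-s_n)>0$.*

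*Proof.* By Lemma 4.5 and $V\ge1/n$, we have $\max_iw_i^2/V\le C/(nh)\to0$. So Lindeberg's theorem applies to $V^{-1/2}\sum_iw_i\xi_i$. The last two terms of (4.2) have mean zero, and their variances are at most $C/T=o(V)$ and $C\delta_n^2V=o(V)$. For the second claim, use $\tilde\sigma^2\le b_h(\alpha_n)$ and $\beta+s_n\le C\sqrt V$. □

*Proof of Theorem 2.3.* Write $\rho=\rho(a,p)$. Under (A4), $v_n\le Cn^{-2\rho}\log n$. Lemma 4.9 gives $\tilde\sigma^2\ge\sigma^2-Cn^{-\rho}\log n$ with probability tending to one. Lemma 4.10 with $\alpha_n=\theta$ and $\delta_n=Ch$ gives $\tilde\sigma^2\le\sigma^2+O_p(h^2+\sqrt{v_n})$. This proves (i).

For (ii), take $e=\theta$ and distinguish three cases.

- If $2a<\rho$, use the uniform design. Lemmas 4.6 and 4.9 give $\tilde\sigma^2\ge\sigma^2+ch^2-Cn^{-\rho}\log n$ with probability tending to one.
- If $2a\ge\rho$ and $a\le1/p$, then $\rho=1/2$. Apply Lemma 4.10 to the uniform design, with $\alpha_n=\theta$ and $s_n=n^{-1/2}$.
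- If $2a\ge\rho$ and $a>1/p$, use the comb design with the same $a$. At $\alpha=\theta$ we have $H=h\asymp h_*$, so Lemma 4.6 gives $T_\Omega\ge cT$. By Cauchy–Schwarz and (3.2), $V\ge c/\#(\Omega)\ge cn^{-2\rho}$. Apply Lemma 4.10 with $s_n=n^{-\rho}$. □

*Proof of Theorem 2.5.* Use the double comb design with $e=p^{-1/2}(1,\dots,1)'$. All design points lie on hyperplanes at least $c_1q\Delta$ apart, and $h/(q\Delta)\le Cn^{-1/4}$ by the choice of $\eta$.

Given $\theta$, choose a unit vector $u\perp e$ with $\theta\in\operatorname{span}(e,u)$. Put

$$\alpha_n=e\cos\varphi+u\sin\varphi,\qquad \sin\varphi=\frac{c_1q\Delta}{2\sqrt p}.$$

Points $x,y$ on different hyperplanes satisfy $|\alpha_n'(x-y)|\ge c_1q\Delta(\cos\varphi-\frac12)>h$. So $K_{ij}>0$ forces $e'x_i=e'x_j$ and $|u'(x_i-x_j)|\le h/\sin\varphi$. Hence we may take $\delta_n=Cn^{-1/4}$ in Lemma 4.10.

The window around $x_i$ cuts an area of at most $Ch/(q\Delta)$ from its hyperplane. By (4.1), $\sum_jK_{ij}\le Cnh$ on fine hyperplanes, and $\sum_jK_{ij}\le Cnh/q$ on coarse ones. The coarse hyperplanes hold at most $Cnq$ points, so $T\le Cn^2h$.

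At least $cnq$ of the coarse points lie in $Q_0$. For each of them, the window of half-width $\kappa h$ cuts an area of at least $ch/(q\Delta)$, so $\sum_jK_{ij}\ge cnh/q$. Therefore $V\ge c/(nq)$. Apply Lemma 4.10 with $s_n=n^{-(1-\eta)/2}$. □

*Proof of Proposition 2.6.* Let $\Gamma$ be a lattice with $\inf_{z\in\Gamma\setminus\{0\}}|z_1\cdots z_p|>0$. Such lattices arise from totally real number fields. Skriganov (1994) proved that every axis-parallel box $R$ contains

$$\operatorname{vol}(R)/\det\Gamma+O\big(\log^{p-1}(2+\operatorname{vol}R)\big)$$

points of $\Gamma$; see also Theorem A of Levin (2013). Diagonal matrices map boxes to boxes. Thus pooling the points in $Q$ of two diagonal images of $\Gamma$ gives $D_n=O((\log n)^{p-1}/n)$.

Let $s\to\infty$, $h_0=s^{-pa}$ and $t=(s^{2p}h_0)^{1/(2p-1)}$. Then $t\to\infty$, and since $a>1/p$ we have $t=o(s)$ and $h_0=o(1/t)$.

The first set is $P_1=s^{-1}A\Gamma\cap Q$, where $A$ is diagonal with entries in $[1,2]$. If these entries are independent and uniform, then $P(|\theta'Az|\le sh_0)\le Csh_0/\|z\|$, because $\theta$ is oblique. The sum of these probabilities over $z\in\Gamma$ with $0<\|z\|\le\sqrt p\,s$ is at most $Cs^ph_0$. So we can fix $A$ such that every slab of width $h_0$ normal to $\theta$ holds at most $Cs^ph_0$ points of $P_1$.

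For the second set, choose $k$ in the dual lattice of $\Gamma$ with no zero coordinate, and put

$$P_2=t^{-1}\operatorname{diag}(k_j/\theta_j)\,\Gamma\cap Q .$$

This set has of order $t^p$ points, at mutual distance at least $c/t$, and $\theta'x\in t^{-1}\mathbb Z$ on it. So it lies on at most $Ct$ hyperplanes, each holding at most $Ct^{p-1}$ of its points.

For the pooled design, $n\asymp s^p$ and $h\asymp h_0$. At $\alpha=\theta$,

$$T\le C(n^2h+t^{2p-1})\le Ct^{2p-1}.$$

By Cauchy–Schwarz, ties within $P_2$ contribute at least $ct^{2p-1}$ to $T$. Hence $V\ge ct^{-p}\asymp n^{-p(2-a)/(2p-1)}$. Lemma 4.10, with $\delta_n=Ch\le Cn^{-1/4}$, completes the proof. □

### 4.5 All Directions and Bandwidths

*Proof of Theorem 2.4.* Use the comb design with $e=\theta$ and $a=\gamma_p/2$, which exceeds $1/p$ for $p\ge5$. Put $r=(nq)^{-1/2}$. By (2.1) and (3.2),

$$r\asymp h_*^2\asymp n^{-\gamma_p},\qquad n^{-1/2}\log n=o(r).$$

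Let $U=U(\alpha,h)=\sum_{i:x_i\in\Omega}K_i^\Omega\xi_i$. We show that only $U$ and $\beta$ matter in (4.2), and then that $U$ is uniformly positive, where it matters, with probability bounded away from zero.

*Step 1: reduction to $U$ and $\beta$.* Write $\sum_iw_i\xi_i=U/T+\sum_i\bar w_i\xi_i$. By Lemma 4.6, $\bar w_i\le C/n$ on $\Omega$, and $\bar w_i\le C/n+K_i^\Omega/T$ off $\Omega$. The numbers $K_i^\Omega/T$ for $x_i\notin\Omega$ are at most $C/(nq)$, and their sum is at most $C\#(\Omega)nh/T\le Cq$. Thus $\sum_i\bar w_i^2\le C/n$.

For the remaining terms of (4.2), we have $\sum_{i,j}w_{ij}^2\le C/T\le C/n$ and, by Cauchy–Schwarz,

$$\sum_i\Big(\sum_jw_{ij}(m_i-m_j)\Big)^2\le2\beta\max_iw_i\le Cr^2\beta .$$

Apply Lemma 4.3 with $\tau=(\alpha,h)$, and use $Cr\sqrt\beta\log n\le\beta/2+C'r^2(\log n)^2$. With probability tending to one, for all $(\alpha,h)$ in the stated range,

$$b_h(\alpha)-\sigma^2\ge\frac UT+\frac\beta2-\frac{C\log n}{\sqrt n},\qquad \frac{|U|}T\le Cr\log n. \tag{4.3}$$

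*Step 2: removing the logarithm.* Let $\mathcal T$ be the set of $(\alpha,h)$ in the stated range with $H\le h_*\log n$. We claim that

$$\sup_{\mathcal T}|U|/T_\Omega=O_p(r). \tag{4.4}$$

On $\mathcal T$ we have $H=o(\Delta)$, so a window centered on one hyperplane meets no other. Put $M=n\Delta h/H\ge(\log n)^4$. Lemma 4.6(ii) reads $T_\Omega\ge cnqM$. For $x_i\in\Omega$ write

$$K_i^\Omega=F_i+E_i,\qquad F_i=n\int_\Omega K\big(\alpha'(x_i-y)/h\big)\,\mu(dy).$$

By (A3), $K(\cdot/h)$ is a mixture, of total mass $K(0)$, of indicators of intervals $[-\ell,\ell]$ with $\ell\le h$. So (4.1) and Lemma 4.6(i) give $|E_i|\le C\sqrt{M\log n}$. By Lemma 4.3, with probability tending to one and uniformly on $\mathcal T$,

$$\frac{\big|\sum_{x_i\in\Omega}E_i\xi_i\big|}{T_\Omega}\le\frac{Cr(\log n)^{3/2}}{\sqrt M}=o(r).$$

For the main part, let $a_i\asymp\Delta$ be the surface density on the hyperplane through $x_i$. Let $G(x;\alpha,\ell)$ be the $(p-1)$-dimensional volume of the polytope

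$$\{y\in Q:\ e'y=e'x,\ |\alpha'(y-x)|\le\ell\}.$$

Then $F_i$ is the same mixture of the numbers $na_iG(x_i;\alpha,\ell)$, and $0\le G\le Ch/H$.

The function $G$ is semialgebraic in $(x,\alpha,\ell)$. Indeed, there are finitely many combinatorial types of the polytope. For each type the vertices are rational functions of the parameters, and a triangulation expresses the volume through determinants. Hence the sets $\{x:G(x;\alpha,\ell)>t\}$ form a VC class $\mathcal V$ that does not depend on $n$. Integrating over the level $t$ gives

$$\Big|\sum_{x_i\in\Omega}F_i\xi_i\Big|\le\frac{Cnh}H\sup_{A\in\mathcal V}\Big|\sum_{x_i\in\Omega\cap A}a_i\xi_i\Big| .$$

By symmetrization and the entropy bound for VC classes (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.4), the supremum has expectation at most $C(\sum_ia_i^2)^{1/2}\le C\Delta\sqrt{nq}$. Dividing by $T_\Omega\ge cnqM$ proves (4.4).

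*Step 3: a one-sided event.* Let

$$\mathcal E=\Big\{\inf_{\mathcal T}U/T_\Omega\ge r\Big\}.$$

By (4.4), choose $A_0$ with $P(\sup_{\mathcal T}|U|/T_\Omega\le A_0r)\ge1/2$, and put $A_1=(2A_0+1)/\sigma^2$. Let $P'$ be the law obtained by multiplying the errors on $\Omega$ by $\sqrt{1+A_1r}$. This multiplication changes $U/T_\Omega$ into

$$(1+A_1r)\,U/T_\Omega+A_1r\sigma^2 ,$$

so $P'(\mathcal E)\ge1/2$. For normal errors,

$$E\Big(\frac{dP'}{dP}\Big)^2=(1-A_1^2r^2)^{-\#(\Omega)/2}\le C,$$

because $\#(\Omega)r^2\le C$. Cauchy–Schwarz now gives $P(\mathcal E)\ge c$.

*Step 4: conclusion.* Suppose that $\mathcal E$ and (4.3) both hold. Lemma 4.6 gives the following.

- If $H\le h_*$, then $T_\Omega\ge cT$, so $U/T\ge cr$.
- If $h_*<H\le h_*\log n$, then $U\ge0$ and $\beta\ge ch_*^2\ge cr$.
- If $H>h_*\log n$, then $\beta\ge cr(\log n)^2$, which dominates $|U|/T$.

In each case $b_h(\alpha)-\sigma^2\ge cr-o(r)$. Since $r\asymp n^{-\gamma_p}$, the proof is complete. □
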